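# Worst-case sample size for the noise variance of unstable systems with finite-order ARX limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a plant has unstable poles that its noise model does not share, the residual variance of an ARX model overestimates the noise variance. A known correction removes the excess, but it comes with no bound on the amount of data required. We determine the worst-case sample size, to leading order in the exponent, for Gaussian closed loops with a well-conditioned input–output spectrum whose limiting ARX model has order $d$ and a denominator bounded by a fixed $M>1$ on the unit circle. As $d\to\infty$, estimating the logarithm of the noise variance within a fixed $\delta<\log M$ takes
$$\exp\Big\{(1+o(1))\,\Psi(\delta/\log M)\sqrt{8d\log M}\Big\}$$
samples, for an explicit function $\Psi$, although polynomially many suffice for the ARX coefficients. The proof rests on an asymptotically sharp inequality for the small values of a bounded polynomial.

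## 1. Introduction

Autoregressive exogenous (ARX) models are estimated by linear regression, and at high order they approximate a wide class of linear systems [1]. For a stable plant, the residual variance of the regression also estimates the variance of the noise.

Galrinho, Everitt and Hjalmarsson [2] showed what changes when the plant has unstable poles $p_k$ that are absent from the noise model; see also [3]. The residual variance is then too large by the factor $\prod_k|p_k|^2$. They proposed to estimate this factor from the unstable roots of the ARX denominator. From simulations and the variance results in [4], they concluded that a high model order does not harm the corrected estimate. Their evidence concerns a fixed system. Here we ask how far the conclusion can hold uniformly over a class of systems, for this estimator or any other.

Exponential lower bounds are known for other identification problems. Those in [5,6] come from weakly excited states, and that in [7] concerns the locations of the poles. In our setting the regression is well conditioned and the target is one bounded scalar. The difficulty is that this scalar is a logarithmic integral. The discontinuity of such integrals is familiar from spectral factorization [8]. For polynomials of degree $d$, Chern and Vaaler [9] gave a Hölder estimate with exponent $1/d$.

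For polynomials of bounded size, the scale $\sqrt d$ appears in bounds on root multiplicities [10]. The extremal configuration, a multiple root inside an otherwise root-free arc, is known from [11,12]. The sharp Erdős–Turán inequality of Shu and Wang [13] bounds the multiplicity by $\sqrt{2d\log M}$ for a monic polynomial that has all its roots on the unit circle and is bounded there by $M$. Counting roots is not enough for our purpose: we need the logarithmic integral over an arbitrary sublevel set.

We make three contributions. First, we prove that the same configuration is extremal for all these integrals. Second, we find the exact exponent of the worst-case sample size for the noise variance, for well-conditioned Gaussian loops whose limiting ARX model has order $d$ and a bounded denominator. The same exponent governs testing whether the plant is stable or has a prescribed amount of instability. Third, we show that on this class the estimator of [2] attains the optimal exponent if its error tolerance is doubled.

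## 2. Problem Statement

As in [2], let
$$y_t=G(q)u_t+H(q)e_t,\qquad u_t=r_t-K(q)y_t,\qquad G=\frac{L}{\Gamma F},\quad H=\frac{C}{\Gamma D}.$$
Here $L,\Gamma,F,C,D$ are real polynomials in the delay $z=q^{-1}$. The constant term of $L$ is zero, and the other constant terms are one. The polynomials $\Gamma,C,D$ are stable, meaning that they have no zeros in $|z|\le1$. The polynomial $F$ is coprime with $D$ and has no zeros on the unit circle.

The regulator $K$ is stabilizing. The noise $e_t$ is white and Gaussian with variance $\lambda_e$, and the reference $r_t$ is a zero-mean Gaussian process independent of it. All signals are stationary.

Let $p_k$ be the unstable poles, and put $F_a=\prod_k(1-p_kz)$ and $F_a^*=\prod_k(1-z/p_k)$. The main theorem of [2] states that $\mathbb E[Ay_t-Bu_t]^2$ is minimized, over ARX models of infinite order, by
$$\bar A=\frac{F_a}{HF_a^*},\qquad \bar B=G\bar A,$$
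with minimum $J^\star=\lambda_e\prod_k|p_k|^2$. The residual $\bar e_t=(F_a/F_a^*)e_t$ is white and independent of the past data.

Write $\langle\cdot\rangle$ for the mean over the circle $z=e^{i\omega}$, and $\|\cdot\|$ for the maximum modulus there. Define
$$h(f)=\langle\log|f|\rangle,\qquad h_\varepsilon(f)=\langle\log\max(|f|,\varepsilon)\rangle .$$
By Jensen's formula, $h(f)\ge0$ whenever $f(0)=1$, and $h(\bar A)=\sum_k\log|p_k|$. Hence
$$\lambda_e=J^\star e^{-2h(\bar A)}.\tag{1}$$

Given $(y_t,u_t)$ for $1\le t\le N$, fit an ARX model of order $d$ by least squares over $d<t\le N$. Let $\hat A$ be its denominator and $\hat J$ its mean squared residual. The estimator of [2] is
$$\hat\lambda_e=\hat Je^{-2h(\hat A)}.\tag{2}$$

Fix $M>1$ and $c_0\ge2(M+1)^2$. Let $\mathcal S_d$ be the class of loops such that

1. $\bar A$ and $\bar B$ are polynomials of degree at most $d$;
2. $\|\bar A\|\le M$;
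3. the joint spectrum of $(y,u)$ lies between $c_0^{-1}I$ and $c_0I$ at every frequency.

These conditions favour the ARX method, since they exclude both truncation bias and poor excitation.

We seek the smallest sample size $N(d,\delta)$ for which some estimator $\tilde\lambda_e$ satisfies
$$\mathbb P\big(|\log(\tilde\lambda_e/\lambda_e)|\le\delta\big)\ge\tfrac23\quad\text{for every loop in }\mathcal S_d .$$
Implied constants below may depend on $M$ and $c_0$.

## 3. Small Values of a Bounded Polynomial

We begin with an auxiliary result. For $g$ analytic in the unit disc with $g(0)=0$, write
$$g^\sharp(z)=\operatorname{Re}\int_0^z g(\zeta)\,\frac{d\zeta}{\zeta}.$$

**Proposition 1.** *Let $\Theta$ be an analytic map of the disc into itself with $\Theta(0)=0$, and let $k>0$. If $g^\sharp\ge-k$ in the disc, then $(g\circ\Theta)^\sharp\ge-k$ in the disc.*

**Proof.** This is a consequence of a theorem of Suffridge [14]; we give the short argument. Herglotz's representation gives $g(z)=2k\int\mathcal K(\xi z)\,d\varpi(\xi)$, where $\mathcal K(z)=z/(1-z)^2$ and $\varpi$ is a probability measure on the circle. It therefore suffices to show that
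$$p(z)=\int_0^z\mathcal K(\xi\Theta(\zeta))\,\frac{d\zeta}{\zeta}$$
has real part greater than $-1/2$.

Otherwise, take $z_0$ of least modulus with $\operatorname{Re}p(z_0)=-1/2$. Then $\chi=p/(1+p)$ vanishes at the origin and satisfies $|\chi|\le1=|\chi(z_0)|$ on $|z|\le|z_0|$. The boundary Schwarz lemma (Jack's lemma) gives $z_0\chi'(z_0)=t\chi(z_0)$ with $t\ge1$. Thus
$$\mathcal K(\xi\Theta(z_0))=z_0p'(z_0)=t\,\mathcal K(\chi(z_0))\in(-\infty,-1/4].$$
This is impossible, because $\mathcal K$ omits this ray in the disc. ∎

We next describe the extremal configuration. For $0<\mu<1$, let $a=2\arcsin\mu$ and
$$P(z)=\Big[1-\mu^2+\mu^2\Big(\frac{1+z}{1-z}\Big)^2\Big]^{1/2}=\frac{\sqrt{1-2z\cos a+z^2}}{1-z},\qquad P(0)=1 .$$
This function has positive real part in the disc. Its boundary values are $iv(\omega)$ for $0<\omega<a$ and $\rho(\omega)$ for $a\le|\omega|\le\pi$, where
$$v(\omega)=\sqrt{\frac{\mu^2}{\sin^2(\omega/2)}-1},\qquad \rho(\omega)=\sqrt{1-\frac{\mu^2}{\sin^2(\omega/2)}} .$$
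It follows that $P(z)=\int\frac{1+\xi z}{1-\xi z}\,d\nu(\xi)$ for a symmetric probability measure $\nu$. This measure consists of an atom of mass $\mu$ at $1$ and a part $\nu_c$ with density $\rho/2\pi$ on $a\le|\omega|\le\pi$.

Let $U(z)=\int\log|1-\xi z|\,d\nu(\xi)$. On the circle, $U$ has mean zero and derivative $\frac12\operatorname{Im}P$ with respect to $\omega$. Therefore $U=\kappa-V$ there, where
$$V(\omega)=\frac12\int_{\min(|\omega|,a)}^{a}v(t)\,dt,\qquad \kappa=\langle V\rangle .$$

**Theorem 2.** *Let $f$ be a complex polynomial of degree at most $d$ with $\|f\|\le1$, and put $w=-\log|f|$. If $\langle w\rangle\le d\kappa$, then*
$$\langle(w-x)^+\rangle\le\langle(dV-x)^+\rangle\qquad\text{for all }x\ge0 .$$

**Proof.** Let the set $E=\{w>x\}$ have length $2b$, and let $E_0$ be the arc $|\omega|<b$. It suffices to prove
$$\langle w1_E\rangle\le d\langle V1_{E_0}\rangle,\tag{3}$$
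since then $\langle(w-x)^+\rangle\le\langle(dV-x)1_{E_0}\rangle$. For $b=0$ or $b\ge a$, (3) is immediate, so assume $0<b<a$.

We use one identity twice. Let $g$ belong to a Hardy space $H^p$ with $p>1$, and let $g(0)=0$. Then $g^\sharp$ is continuous on the closed disc, and comparing Fourier coefficients gives
$$\big\langle-\log|1-\bar\xi z|\,\operatorname{Re}g\big\rangle=\tfrac12g^\sharp(\xi),\qquad|\xi|\le1.\tag{4}$$

*Step 1: a test function for the arc.* Put $v_b=v(b)$ and $\ell(v)=\log|(v_b+v)/(v_b-v)|$. Define $\gamma>0$ by
$$\int_0^a\Big(\ell(v(\omega))-\frac{\gamma}{v(\omega)}\Big)d\omega=0.\tag{5}$$
Set
$$g=\beta-\frac2\pi\arctan\frac{P}{v_b}-\frac{\gamma}{\pi P},$$
with $\beta>0$ chosen so that $g(0)=0$. The singularities of $g$ are logarithms and inverse square roots, so $g\in H^p$ for $p<2$.

For $|\omega|<a$, the function $P$ is imaginary, and $|P|>v_b$ exactly on $E_0$. The arctangent thus has real part $\pi/2$ on $E_0$ and zero on $b<|\omega|<a$. On the rest of the circle, $P$ is positive. Hence, almost everywhere,
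$$\operatorname{Re}g\le\beta-1_{E_0},\quad\text{with equality for }|\omega|<a.\tag{6}$$

*Step 2: the minimum of $g^\sharp$.* The function $g^\sharp(e^{i\omega})$ is even in $\omega$, and its derivative is $-\operatorname{Im}g$. This derivative vanishes on $(a,\pi)$. On $(0,a)$ it equals
$$\frac{v\ell(v)-\gamma}{\pi v},\qquad v=v(\omega).\tag{7}$$

We claim that $\gamma<2v_b$. The function $v\ell(v)$ increases from $0$ to $\infty$ on $(0,v_b)$, and exceeds $2v_b$ on $(v_b,\infty)$. So $v\ell(v)-2v_b$ changes sign once, from negative to positive. Its integral over $(0,\infty)$ is zero, because the primitive $\frac12(v^2-v_b^2)\ell(v)-v_bv$ vanishes at both ends. By (5), $\gamma$ is the mean of $v\ell(v)$ with respect to
$$\frac{|d\omega|}{v}=\frac{2\mu\,dv}{(1+v^2)\sqrt{1+v^2-\mu^2}}.$$
This density is strictly decreasing in $v$, which proves the claim.

Since $v(\omega)$ decreases from $\infty$ to $0$, the derivative (7) is first positive and then negative. By (5), its integral is zero. Thus $g^\sharp$ attains its minimum over the circle, say $-k$, at $\omega=0$ and on all of $a\le|\omega|\le\pi$. This set is the support of $\nu$. The minimum principle gives $g^\sharp\ge-k$ in the disc, with $k>0$.

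Integrating (4) against $\nu$ gives $\langle V\operatorname{Re}g\rangle=-k/2$. Since $V$ vanishes for $|\omega|\ge a$, (6) now yields
$$\langle V1_{E_0}\rangle=\beta\kappa+k/2.\tag{8}$$

*Step 3: transfer to $E$.* We use a classical subordination device. Let
$$Q_E(z)=\frac1{2\pi}\int_E\frac{e^{i\omega}+z}{e^{i\omega}-z}\,d\omega .$$
This function maps the disc into the strip $0<\operatorname{Re}<1$, and $Q_{E_0}$ maps the disc conformally onto that strip. Both equal $b/\pi$ at the origin. Therefore $\Theta=Q_{E_0}^{-1}\circ Q_E$ maps the disc into itself and fixes the origin.

Put $g_E=g\circ\Theta$. Composition with $\Theta$ preserves $H^p$ by Littlewood's subordination theorem [15], and $g_E^\sharp\ge-k$ by Proposition 1. By (6), $\operatorname{Re}g\le\beta-\operatorname{Re}Q_{E_0}$ in the disc. Composing with $\Theta$ and taking radial limits gives $\operatorname{Re}g_E\le\beta-1_E$ almost everywhere.

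On the circle, $w$ is a constant plus at most $d$ terms $-\log|1-\bar\xi_jz|$ with $|\xi_j|\le1$. Hence (4) gives $\langle w\operatorname{Re}g_E\rangle\ge-dk/2$. As $w\ge0$,
$$\langle w1_E\rangle\le\beta\langle w\rangle-\langle w\operatorname{Re}g_E\rangle\le d(\beta\kappa+k/2).$$
By (8), this is (3). ∎

To make the bound explicit, define a decreasing function $T:[0,\infty)\to(0,1]$ by
$$\psi(\varphi)=\log\cot\frac\varphi2-\cos\varphi,\qquad T(\psi(\varphi))=\frac{2\varphi+\sin2\varphi}{\pi},\qquad0<\varphi\le\frac\pi2 ,$$
and let $\Psi=T^{-1}$. Since $\psi'=-\cos^2\varphi/\sin\varphi$, integration by parts gives
$$T(s)=\frac4\pi\int_0^{\pi/2}(\psi(\varphi)-s)^+\cos\varphi\,d\varphi .$$
Also, $-T'/T=4\sin\varphi/(2\varphi+\sin2\varphi)\ge1$, and $e^sT(s)\to8/(\pi e)$ as $s\to\infty$. Consequently, for $s,t\ge0$,
$$T(s+t)\le e^{-t}T(s),\qquad0.93\,e^{-s}\le T(s)\le e^{-s}.\tag{9}$$
In particular, $\Psi(\eta)$ differs from $\log(1/\eta)$ by less than $0.08$.

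Now substitute $\sin(\omega/2)=\mu\sin\varphi$, and put $\mu'=\mu/\sqrt{1-\mu^2}$. Then $v=\cot\varphi$, and $d\omega/d\varphi$ lies between $2\mu\cos\varphi$ and $2\mu'\cos\varphi$. Hence $\mu\psi\le V\le\mu'\psi$, and
$$\frac{d\mu^2}{2}\,T\Big(\frac{x}{d\mu}\Big)\le\langle(dV-x)^+\rangle\le\frac{d\mu'^2}{2}\,T\Big(\frac{x}{d\mu'}\Big).\tag{10}$$
At $x=0$, this gives $\mu^2/2\le\kappa\le\mu'^2/2$.

For $d>2\log M$ and $0<\varepsilon\le1$, define
$$m=\sqrt{2d\log M},\qquad m'=\frac{m}{\sqrt{1-m^2/d^2}},\qquad\Delta(\varepsilon)=\frac{m'^2}{2d}\,T\Big(\frac{\log(1/\varepsilon)}{m'}\Big).$$

**Corollary 3.** *If $f$ has degree at most $d$, $f(0)=1$ and $\|f\|\le M$, then*
$$0\le h_\varepsilon(f)-h(f)\le\Delta(\varepsilon).\tag{11}$$
*Any two such polynomials satisfy*
$$|h(f_1)-h(f_2)|\le\Delta(\varepsilon)+\|f_1-f_2\|/\varepsilon.\tag{12}$$

**Proof.** Take $\mu=m/d$ and $w=\log(M/|f|)$. Then $\langle w\rangle\le\log M=d\mu^2/2\le d\kappa$. Moreover, $h_\varepsilon(f)-h(f)\le\langle(w-\log(1/\varepsilon))^+\rangle$. Theorem 2 and (10) give (11). Since $h_\varepsilon$ is Lipschitz with constant $1/\varepsilon$, (12) follows. ∎

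Optimizing (12) over $\varepsilon$ shows that $h$ is Hölder continuous on this set with exponent $1/(m'+1)$. This exponent is of order $d^{-1/2}$, compared with $1/d$ for unrestricted polynomials [9].

## 4. Sample Size for the Noise Variance

Two more ingredients are needed. The first is a standard least-squares bound, in a crude form that is sufficient here.

**Proposition 4.** *There is a constant $c_1$ such that, for every loop in $\mathcal S_d$ and every $N\ge c_1d^2$, with probability at least $0.9$,*
$$\|\hat A-\bar A\|+|\log(\hat J/J^\star)|\le c_1d/\sqrt N .$$

**Proof.** Let $\phi_t\in\mathbb R^{2d}$ be the regressor, $R$ its covariance and $\hat R$ its sample second-moment matrix. Condition 3 gives $R\succeq c_0^{-1}I$ and $c_0^{-1}\le J^\star\le c_0$.

The data are Gaussian with bounded spectrum, so each entry of $\hat R$ has variance $O(1/N)$. Thus $\hat R\succeq(2c_0)^{-1}I$ with probability at least $0.99$, provided that $c_1$ is large.

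The sample mean $b_N$ of the martingale differences $\phi_t\bar e_t$ satisfies $\mathbb E|b_N|^2=O(d/N)$. The coefficient error is $\hat R^{-1}b_N$, and $\|\hat A-\bar A\|$ is at most $\sqrt d$ times its length. Finally, $\hat J$ equals the sample mean of $\bar e_t^2$, whose variance is $O(1/N)$, minus $b_N^\top\hat R^{-1}b_N$. Markov's inequality completes the proof. ∎

The second ingredient turns the measure $\nu$ into a polynomial without exceeding the bound $M$.

**Proposition 5.** *Let $j=\lfloor(1-d^{-1/7})m\rfloor$, and let $V$ correspond to $\mu=j/d$. For all large $d$ there is a real polynomial $f$ of degree exactly $d$, with $f(0)=1$ and no zeros in $|z|<1$, such that*
$$|f(e^{i\omega})|\le(M-1/d)\,e^{-dV(\omega)} .$$

**Proof.** Divide $[a,2\pi-a]$ into $d-j$ consecutive intervals of $\nu_c$-mass $1/d$, and let $t_l$ be their barycentres with respect to $\nu_c$. With $\varrho=1-d^{-2/3}$, set
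$$f(z)=(1-z)^j\prod_{l=1}^{d-j}(1-\varrho e^{it_l}z).$$
By symmetry, $f$ is real.

We have $a\asymp d^{-1/2}$, and $\rho(a+x)^2$ is at least a positive constant times $x/(a+x)$ for $0\le x\le\pi-a$. So a subinterval of $[a,2\pi-a]$ of length $x\le a$ has mass at least a constant times $x^{3/2}a^{-1/2}$. It follows that every interval of the partition has length $O(d^{-5/6})$.

The second derivative of $t\mapsto\log|1-\varrho e^{i(t+\omega)}|$ is bounded in modulus by $|1-\varrho e^{i(t+\omega)}|^{-2}$. This bound varies by a bounded factor on each interval, and its integral over the circle is $O(d^{2/3})$. Expand to second order at each barycentre, where the linear term integrates to zero. Summing over the intervals gives, uniformly on $|z|=1$,
$$\sum_l\log|1-\varrho e^{it_l}z|=d\,U_c(\varrho z)+O(d^{-1/6}),$$
where $U_c(z)=\int\log|1-\xi z|\,d\nu_c(\xi)$.

For $0<t<1$, the quantity $2t\,\partial_tU_c(tz)$ equals $1-\mu$ minus the Poisson integral of $\nu_c$. Since $\rho\le1$, it is at least $-\mu$. Therefore
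$$d\,U_c(\varrho z)\le d\,U_c(z)+\tfrac j2\log(1/\varrho)=d\,U_c(z)+O(d^{-1/6}).$$
Altogether, $\log|f|\le d\kappa-dV+O(d^{-1/6})$. By (10), $d\kappa\le(1-d^{-1/7})\log M$ for large $d$. This margin absorbs the error term. ∎

We can now prove the main result.

**Theorem 6.** *Fix $M>1$, $c_0\ge2(M+1)^2$ and $0<\eta_0<1$. As $d\to\infty$, uniformly for $0<\delta\le\eta_0\log M$,*
$$\log N(d,\delta)=(1+o(1))\,\Psi\Big(\frac{\delta}{\log M}\Big)\sqrt{8d\log M}.\tag{13}$$
*The lower bound already holds for two known candidate loops, both with $K=1$, a white reference of unit variance and $J^\star=1$.*

*Moreover, with a sample size obeying (13), the estimator (2) satisfies $|\log(\hat\lambda_e/\lambda_e)|\le2\delta$ with probability at least $2/3$ for every loop in $\mathcal S_d$.*

**Proof.** Put $s=\Psi(\delta/\log M)$ and $s_0=\Psi(\eta_0)$, so that $s\ge s_0>0$. We must show that $\log N(d,\delta)=(2+o(1))ms$.

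Fix $0<\alpha<1/4$. By (9),
$$T((1+\alpha)s)\log M\le e^{-\alpha s_0}\delta,\qquad T((1-\alpha)s)\log M\ge e^{\alpha s_0}\delta,\tag{14}$$
and $\delta\ge0.93\,e^{-s}\log M$. The last bound implies
$$d\,e^{-\alpha ms}=o(\delta).\tag{15}$$
Here and below, all estimates are uniform in $s\ge s_0$.

*Upper bound.* Take $\varepsilon=e^{-(1+2\alpha)ms}$ and $N\ge e^{2(1+3\alpha)ms}$. Since $m'/m\to1$, (14) gives
$$\Delta(\varepsilon)\le(e^{-\alpha s_0}+o(1))\,\delta.\tag{16}$$
On the event of Proposition 4, (15) shows that $\|\hat A-\bar A\|/\varepsilon$ and $\log(\hat J/J^\star)$ are $o(\delta)$. Applying (11) to $\bar A$ then gives
$$-o(\delta)\le h_\varepsilon(\hat A)-h(\bar A)\le\Delta(\varepsilon)+o(\delta).\tag{17}$$
Consider the estimator
$$\tilde\lambda_e=\hat J\exp\{\Delta(\varepsilon)-2h_\varepsilon(\hat A)\}.\tag{18}$$
By (1) and (17), its logarithmic error is at most $\Delta(\varepsilon)+o(\delta)$. By (16), this is less than $\delta$ for large $d$.

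For the estimator (2), apply (12) to $\hat A$ and $\bar A$, with $M$ replaced by $M+o(1)$. This replacement preserves (16), and the logarithmic error is less than $2\delta$ for large $d$.

*Lower bound: two polynomials.* Now take
$$\varepsilon=e^{-(1-2\alpha)ms},\qquad\sigma=e^{-(1-3\alpha)ms},$$
and let $f$ be given by Proposition 5. Since $h(f)=0$ and $j/m\to1$, (10) and (14) give
$$h_\varepsilon(f)\ge\big\langle(dV-\log(M/\varepsilon))^+\big\rangle\ge\frac{j^2}{2d}\,T\Big(\frac{\log(M/\varepsilon)}{j}\Big)\ge(e^{\alpha s_0}-o(1))\,\delta.\tag{19}$$

Let $\tau$ be a real Cauchy variable with centre zero and scale $\varepsilon$. For every complex $x$, the Poisson formula for a half-plane gives
$$\mathbb E\log|x+\tau|=\log\big|\operatorname{Re}x+i(|\operatorname{Im}x|+\varepsilon)\big|\ge\log\max(|x|,\varepsilon).$$
Taking $x=f(z)/z$ and averaging over the circle yields $\mathbb E\,h(f+\tau z)\ge h_\varepsilon(f)$.

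Because $0\le h(f+\tau z)\le\log(M+|\tau|)$, the event $|\tau|>\sigma$ contributes $O(\varepsilon/\sigma)=o(\delta)$ to this expectation. By (19), for large $d$ we therefore have $h(f+\tau z)>\delta$ on a subset of $[-\sigma,\sigma]$ of positive measure.

Only finitely many real $\tau$ give $f+\tau z$ a zero on the circle, since $\operatorname{Im}(f(z)/z)$ is a nonzero trigonometric polynomial. Choose $\tau$ in the subset above, avoiding these values, and put $A_1=f+\tau z$. Put $A_0(z)=f(tz)$, with $t<1$ so close to one that $\|A_0-f\|\le\sigma$.

For large $d$ we have $\sigma\le1/d$, so both polynomials are bounded by $M$. Neither vanishes on the circle, and
$$h(A_0)=0,\qquad h(A_1)>\delta,\qquad\|A_0-A_1\|\le2\sigma.\tag{20}$$

*Lower bound: two loops.* For $A\in\{A_0,A_1\}$, factor $A=\Gamma F_a$ into its stable and anti-stable parts. Choose
$$F=F_a,\quad D=F_a^*,\quad C=1,\quad L=1-A,\quad K=1,\quad\lambda_e=e^{-2h(A)},$$
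and let $r_t$ be white with unit variance. The closed-loop characteristic polynomial is $\Gamma F+L=1$, so $K$ is stabilizing. Also, $\bar A=A$, $\bar B=1-A$ and $J^\star=1$. The data obey
$$\begin{pmatrix}y_t\\u_t\end{pmatrix}=\begin{pmatrix}1-A&1\\A&-1\end{pmatrix}\begin{pmatrix}r_t\\\bar e_t\end{pmatrix}.\tag{21}$$
On the circle, this matrix has determinant $-1$ and squared Frobenius norm at most $2(M+1)^2$. Both loops therefore belong to $\mathcal S_d$.

We finish with the usual two-point argument [16]. Even if the whole reference sequence is revealed, (21) shows that the Kullback–Leibler divergence between the two data distributions is only
$$\tfrac N2\langle|A_0-A_1|^2\rangle\le2N\sigma^2 .$$
By Pinsker's inequality, their total variation distance is at most $\sigma\sqrt N$.

By (20), the two values of $\log\lambda_e$ differ by more than $2\delta$. An estimator that succeeds with probability $2/3$ on both loops thus forces this distance to be at least $1/3$. Hence
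$$N(d,\delta)\ge\frac1{9\sigma^2}=\tfrac19e^{2(1-3\alpha)ms}.$$
Since $\alpha$ is arbitrary, (13) follows. ∎

The same argument applies to detecting instability.

**Corollary 7.** *Under the assumptions of Theorem 6, consider testing, within $\mathcal S_d$, whether the plant is stable or has $\sum_k\log|p_k|>\delta$. The smallest sample size for which both error probabilities can be kept at most $1/3$ also obeys (13).*

**Proof.** The two loops in (20) give the lower bound. For the upper bound, use the same $\varepsilon$ and $N$ as in the upper bound above. By (16) and (17), with probability at least $0.9$, the statistic $h_\varepsilon(\hat A)$ is at most $(e^{-\alpha s_0}+o(1))\delta$ for a stable plant and at least $(1-o(1))\delta$ under the alternative. A threshold between these values gives the test. ∎

## 5. Practical Aspects

The exponential cost comes entirely from the correction factor. If the plant is known to be stable, then $\lambda_e=J^\star$, and Proposition 4 gives accuracy $\delta\le1$ from $O(d^2/\delta^2)$ samples.

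Without that knowledge, we still have $0\le h(\bar A)\le\log M$. So the estimate $\hat J/M$, which ignores the roots of $\hat A$, attains any fixed accuracy $\delta>\log M$ from $O(d^2)$ samples. By Theorem 6, no method attains a fixed accuracy $\delta<\log M$ throughout $\mathcal S_d$ from $e^{o(\sqrt d)}$ samples.

Experiment design does not remove the obstacle. In (21), let $r_t$ for $t\ge1$ be any causal, possibly nonlinear and randomized, function of the measurements, with $\mathbb E r_t^2\le P_r$ for some $P_r\ge1$. By the chain rule, the divergence is at most
$$\frac12\sum_{t=1}^N\mathbb E[(A_0-A_1)r_t]^2\le2\sigma^2(N+d)P_r .$$
The lower bound in (13) therefore persists for any power budget $P_r=e^{o(\sqrt d)}$.

Prior knowledge of the noise model does help. On the circle, $|\bar A|=e^{h(\bar A)}/|H|\ge1/|H|$. If $\|H\|\le H_{\max}$ and $\delta\le1$, Proposition 4 therefore shows that (2) attains accuracy $\delta$ from $O(d^2H_{\max}^2/\delta^2)$ samples. Thus, difficult loops must have a very large peak in the open-loop disturbance spectrum. In (21), the feedback suppresses this peak, and the measured spectra stay bounded.

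## 6. Examples

### 6.1 Two Fourth-Order Loops

The mechanism is visible at low order. In (21), take
$$A_0=(1-tz)^4,\qquad A_1=(1-z)^4+10^{-4}z^2,$$
with $t<1$ sufficiently close to one. The first plant is stable and has $\lambda_e=1$. The zeros of $A_1$ solve $z+z^{-1}=2\pm0.01i$. The second plant therefore has two unstable poles, near $1.071\pm0.076i$, and $\lambda_e\approx0.754$.

The divergence per sample is approximately $10^{-8}/2$. By the two-point argument, estimating $\lambda_e$ within a factor $1.15$, with probability $2/3$ on both loops, requires more than $4\cdot10^7$ samples.

### 6.2 A Sensitivity Peak of Two

In (21), $A$ is the sensitivity function. Hence $M$ bounds the sensitivity peak, and $h(A)$ is Bode's sensitivity integral. The preceding example has a peak of about $16$, but Theorem 6 also covers the common design requirement $M=2$.

For an error of at most a factor $1.1$, we then have $\delta/\log M\approx0.1375$ and $\Psi(0.1375)\approx1.92$. Thus $\log N(d,\delta)/\sqrt d$ converges to approximately $4.52$.

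## 7. Discussion

The correction in [2] is exact in the limit of infinite data. Uniformly over $\mathcal S_d$, however, its accuracy is far worse than that of the ARX coefficients, and no other estimator avoids this. Flooring the estimated frequency response and recentring, as in (18), attains the optimal exponent. The original estimator attains it with twice the tolerance. Since $\Psi(\eta/2)/\Psi(\eta)\to1$ as $\eta\to0$, the original estimator has the optimal exponent itself when $\delta\to0$.

These are worst-case statements. They are compatible with the accurate estimates reported in [2] for a fixed system whose unstable poles are well separated from the circle.

The lower bound extends to every class that contains $\mathcal S_d$. The upper bound uses the finite order of the limiting ARX model, and we have not proved a matching bound in the presence of truncation bias. Formula (13) also leaves the lower-order terms of $\log N(d,\delta)$ undetermined.
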